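# Ternary Tests for Which More Data Never Hurts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ternary test of a partially-identifiable causal query can accept the causal null, reject it, or declare it unidentifiable. We ask whether the probability of a correct answer can be non-decreasing in the sample size at every observational distribution, while tending to one off the boundaries between the three answers. We characterize when this is possible on finite sample spaces, and give an explicit test with finite-sample error control. Such a test exists for the instrumental variable (IV) inequalities and for every threshold query whose sharp bounds come from a linear program. It exists even in standard problems where no binary test of the causal null has the property, so that it cannot be obtained by combining good binary tests in two stages. We also ask when the correct answer can always be the most probable one. For finite models defined by weak polynomial inequalities, this is possible for three hypotheses exactly when it is possible for each pair. The same statement is false for four hypotheses.

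## 1 Introduction

When a binary causal query is only partially identifiable, an observational distribution can force its value to be 0, force it to be 1, or leave it open. Bhadane et al. (2026) proposed tests with one outcome for each case. They gave topological conditions for asymptotic error control, and showed that for their guarantees nothing is lost by building a ternary test from two binary tests applied in sequence. They assess the result by plotting the probability of correct detection (PCD), averaged over random distributions, against the sample size.

A practitioner faces a single distribution, and may ask whether a larger sample makes a correct answer more likely. It need not. Run their treatment efficacy test with threshold $1/2$ and exact binomial tests of level $0.025$. If $q=P(X=1,Y=0)>1/2$, the PCD is $q^n$ for $n=6,7,8$. This dip is caused by discreteness and can be removed by randomizing. Once an instrument is added, randomizing no longer helps. We show that a binary test of the causal null that never becomes less reliable as the sample grows then never becomes more reliable either.

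In this work, we show that the third outcome removes this obstruction. Following Genin (2018), we call a test *progressive* if its PCD never decreases and, off the boundaries, tends to one. We prove that a progressive test exists as soon as some test of fixed sample size beats guessing by a margin that is polynomial in the distribution. A converse holds on finite sample spaces. For two hypotheses the condition fails whenever their boundary has a corner. For three hypotheses it can fail only if all three meet. We verify it for the IV inequalities and for all sharp bounds that are maxima and minima of finitely many rational functions, although the three hypotheses can meet in these problems.

We then consider *unbiased* tests, for which the correct outcome is always the most probable. Two-stage testing is incomplete for this guarantee too. However, the three *pairwise* binary problems determine whether an unbiased ternary test exists. The proof uses the Positivstellensatz and an identity special to three outcomes.

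### 1.1 Related Work

Topological conditions for consistency and error control are given by Dembo and Peres (1994), Boeken et al. (2026) and, for ternary tests, Bhadane et al. (2026). Genin (2018) introduced progressiveness, noted that it is often unattainable, and constructed methods whose chance of giving the true answer never drops by more than a prescribed $\alpha>0$. We allow no drop, and in exchange do not require consistency on the boundaries.

Bousquet et al. (2022) show that every classification algorithm can be made monotone. We borrow their device of paying for small failures of monotonicity with a vanishing amount of guessing. They also remark that an additional label, known to be wrong, would provide such slack. Their loss is linear in the distribution. Ours is discontinuous, and monotonicity is not always attainable.

The closest work on unbiasedness is McCormack (2025). He proves that a multinomial null has a nontrivial unbiased binary test exactly when a polynomial separates it from the alternative, and that polytopes with interior corners have none. Related obstructions appear in Lehmann (1952) and Hirano and Porter (2012). We use his criterion for pairs and solve the resulting problem for three hypotheses. Goldenshluger et al. (2015) also assemble pairwise tests, but for worst-case risk. To our knowledge, the existence of progressive or unbiased ternary tests has not been characterized before.

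## 2 Partial Identification: Guarantees at Every Sample Size

Consider a family of structural causal models and a binary query $Q$ on it. Let $R_0$ be the set of observational distributions induced only by models with $Q=0$, let $R_1$ be those induced only by models with $Q=1$, and let $R_2$ be those induced by both.

To treat binary and ternary tests together, let $R_0,\dots,R_{K-1}$, $K\ge2$, be any disjoint sets of Borel probability measures on a separable metric space $\Omega$, with union $W$. A test is a sequence of Markov kernels $\phi_n$ from $\Omega^n$ to $\{0,\dots,K-1\}$, so randomization is allowed. Write $f_{n,j}(P)$ for the probability of outcome $j$ on $n$ i.i.d. samples from $P$. For $P\in R_i$, the PCD is $f_{n,i}(P)$, and an outcome $j\ne i$ is a $(j,i)$-error.

Let $R_i^\circ$ be the interior of $R_i$ relative to $W$ in the weak topology, and let $W^\circ=\bigcup_iR_i^\circ$. For finite $\Omega$, let $\Delta$ be the probability simplex and $W^+$ the set of strictly positive distributions in $W^\circ$.

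**Definition 1 (Progressive Tests).** A test is *monotone* if $f_{n+1,i}(P)\ge f_{n,i}(P)$ for all $n\ge1$, all $i$ and all $P\in R_i$. It is *progressive on* $S\subseteq W$ if, in addition, its PCD tends to one at every $P\in S$. If $S$ is not mentioned, then $S=W^\circ$.

Boundaries have to be exempted from consistency. Let $\Omega$ be finite and let $P\in R_i\cap\overline{R_j}$, $j\ne i$, be strictly positive. For a monotone test, $f_{n,j}(P)$ is non-decreasing by continuity. It can therefore tend to zero only if the test never outputs $j$.

**Definition 2 (Unbiased Tests).** A test is *unbiased* at sample size $n$ if, for all $i\ne j$, we have $f_{n,i}\ge f_{n,j}$ on $R_i$, with strict inequality on $R_i^\circ$.

This is unbiasedness for the 0–1 loss (Lehmann, 1951), with strictness added to exclude guessing. When a binary test compares only two of the regions, their interiors are still taken relative to $W$.

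## 3 Preliminaries

**Polynomials.** A *polynomial* is a map $P\mapsto\int\psi\,dP^b$ with $b\in\mathbb N$ and $\psi$ bounded and measurable. These maps form an algebra. For finite $\Omega$ they are the ordinary polynomials in the cell probabilities. Each $f_{n,j}$ is a polynomial.

Conversely, let $d=(d_0,\dots,d_{K-1})$ be polynomials that sum to zero, and let $\pi$ be a strictly positive probability vector. Write $d=\int\psi\,dP^b$. After subtracting their mean, we may assume that the coordinates of $\psi$ sum to zero. For small $\varepsilon>0$, drawing an outcome from $\pi+\varepsilon\psi$ is then a test with outcome probabilities $\pi+\varepsilon d$.

Say that a polynomial *separates* $R_i$ from $R_j$ if it is nonnegative on $R_i$, nonpositive on $R_j$, and nonzero on $R_i^\circ\cup R_j^\circ$. By the above, such a polynomial exists exactly when the pair has an unbiased binary test at some sample size (cf. McCormack, 2025).

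**A metric.** There are continuous $\varphi_l:\Omega\to[0,1]$, $l\ge1$, whose integrals determine weak convergence (Parthasarathy, 1967, Section II.6). Put $\Phi=(2^{-l}\varphi_l)_l$ and $\|P-P'\|=\|\int\Phi\,d(P-P')\|_{\ell^2}$. For finite $\Omega$, take $\Phi(\omega)$ to be the unit vector $e_\omega$, which gives the Euclidean distance. Since $\|\Phi\|\le1$, the empirical distribution of $N$ samples has $\mathbb E\|\hat P-P\|\le N^{-1/2}$. McDiarmid's inequality then gives, for every $P$,

$$\Pr\Big(\|\hat P-P\|\ge \big(1+\sqrt{2\log(1/\varepsilon)}\big)/\sqrt N\Big)\le\varepsilon. \tag{1}$$

For $P\in R_i$, let $\mu(P)$ be the distance from $P$ to $W\setminus R_i$. Thus $W^\circ=\{\mu>0\}$.

**Dominant terms.** Let $g$ be a nonzero polynomial in $y_0,\dots,y_r$, and let $D>\deg g$. The substitution $y_j=\pm\tau^{D^j}$ turns distinct monomials into distinct powers of $\tau$. Call the term that gives the lowest power *dominant*. It determines the sign of $g$ for small $\tau>0$. So if $g\ge0$ on an open orthant near the origin, its dominant term is positive on that orthant. When comparing several polynomials we use a common $D$.

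We also need two classical results.

**Proposition 3 (Positivstellensatz; Bochnak et al., 1998, Theorem 4.4.2).** Let $q_1,\dots,q_r,m$ be real polynomials. If no real point satisfies $q_1\ge0,\dots,q_r\ge0$ and $m\ne0$, then
$$m^{2N}+\sum_{I\subseteq\{1,\dots,r\}}\sigma_I\prod_{i\in I}q_i=0$$
for some integer $N\ge0$ and some sums of squares $\sigma_I$.

**Proposition 4 (Bernstein's lemma; Ransford, 1995, Section 5.5).** A polynomial of degree at most $n$ that is bounded in modulus by $M$ on $[-1,1]$ is bounded by $M\varrho^n$ inside the complex ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$.

## 4 Progressive Testing

### 4.1 A Necessary Condition

**Definition 5 (Advantage).** An *advantage on* $S\subseteq W$ is a tuple of polynomials $(d_0,\dots,d_{K-1},\eta)$ such that
$$\sum_id_i=0,\qquad d_i\ge\eta\ge0\ \text{ on } R_i \text{ for every } i,\qquad \eta>0\ \text{ on } S.$$

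In words, some test of fixed sample size is nowhere worse than guessing, and on $S$ it is better by a polynomial margin.

**Lemma 6.** Let $\Omega$ be finite and suppose that $W^+$ meets every region. If some test is progressive on $W^+$, then there is an advantage on $W^+$.

*Proof.* Put $D_{n,i}=f_{n,i}-f_{1,i}$. By Hilbert's basis theorem there is an $N$ such that, for each $i$, every $D_{n,i}$ lies in the ideal generated by $D_{1,i},\dots,D_{N,i}$. Define
$$d_i=D_{N,i},\qquad \rho_i=\frac1N\sum_{n\le N}D_{n,i}^2\in[0,1],\qquad \eta=\prod_i\rho_i.$$
The $d_i$ sum to zero. On $R_i$ we have $0\le D_{n,i}\le d_i\le1$ for $n\le N$, and so $\eta\le\rho_i\le d_i$.

Suppose that $\rho_i(P)=0$ for some $P\in W^+$. Then $f_{n,i}(P)$ does not depend on $n$, so it equals its limit, which is 0 or 1. Every sample has positive probability under $P$. Hence the test outputs $i$ either never or always. Both contradict consistency on $W^+$, which meets every region. ∎

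### 4.2 Constructing Progressive Tests

The converse needs no assumption on $\Omega$ or on the regions.

**Lemma 7.** Let $(d,\eta)$ be an advantage on $S\subseteq W^\circ$, and let $\pi$ be a strictly positive probability vector. There are a monotone test and a constant $C$ such that, for all $i$ and all $P\in R_i$:

1. $f_{n,j}(P)\le2\pi_j$ for all $j\ne i$ and all $n$;
2. if $n\ge2$ and $\mu(P)\ge C\sqrt{(\log n)/n}$, then
$$1-f_{n,i}(P)\le C\sqrt{\frac{\log n}{n}}+C\exp\Big(-\frac{n\,\eta(P)^2}{C\log n}\Big).$$

In particular, the test is progressive on $S$.

*Proof.* Let $\beta=\frac12\min_j\pi_j\le\frac14$. Write $d=\int\psi\,dP^b$ and $\eta=\int\chi\,dP^b$, where the coordinates of $\psi$ sum to zero. After scaling the advantage, we may assume that $|\psi_j|\le\beta$ and $|\chi|\le1$.

A block of $b$ samples can be used in two ways. It gives a probability vector $H=\pi+\psi$, with entries at least $\beta$ and mean $h=\pi+d$. Alternatively, it gives a *coin* that lands heads with probability $(1+\chi)/2$, hence with unconditional probability $(1+\eta(P))/2$.

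For $k\ge1$ put
$$r_k=2^{-k},\qquad \varepsilon_k=\beta8^{-k},\qquad N_k=\Big\lceil4^k\big(1+\sqrt{2\log(1/\varepsilon_k)}\big)^2\Big\rceil.$$

> **Algorithm 1: Round $k$ of the progressive test.** Steps 1–3 use disjoint samples.
>
> 1. Compute $H$.
> 2. *Pilot.* Compute $\hat P$ from $N_k$ samples. Set $J=j$ if some $P'\in R_j$ satisfies $\|P'-\hat P\|<r_k$ and $\mu(P')>4r_k$. If there is no such *witness* $P'$, abstain.
> 3. *Gate.* Toss $4^k$ coins. Apply the randomized one-sided binomial test, of exact size $\beta$, of "fair" against "biased towards heads".
> 4. With probability $r_k$, output a draw from $\pi$. Otherwise:
>    - if the pilot abstained, output a draw from $H$;
>    - else, if the gate rejected, output $J$;
>    - else, output a draw from $(H-\beta e_J)/(1-\beta)$.

Two witnesses are less than $2r_k$ apart, so they lie in the same region and $J$ is well defined. Each event $\{J=j\}$ is open, hence measurable.

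Fix $P\in R_i$. Let $p_{k,j}=\Pr(J=j)$, and write the probability that the gate rejects as $\beta+(1-\beta)\sigma_k$. Given $J=j$, the last two branches of step 4 together have outcome distribution $h+\sigma_k(e_j-h)$. Round $k$ therefore has outcome distribution

$$F_k=r_k\pi+(1-r_k)\Big(h+\sigma_k\sum_jp_{k,j}(e_j-h)\Big). \tag{2}$$

Round 0 uses no data and has $F_0=\pi$.

**The gate.** We claim that

$$0\le\sigma_k\le\sigma_{k+1},\qquad \sigma_k\le4^k\eta,\qquad 1-\sigma_k\le\beta^{-1}e^{-4^k\eta^2/8}. \tag{3}$$

If $\eta=0$, then $\sigma_k=0$ and the claims hold. Otherwise the gate is most powerful by the Neyman–Pearson lemma, which gives the first claim. The total variation distance between $4^k$ fair coins and $4^k$ of our coins is at most $4^k\eta/2$, which gives the second. The third is trivial unless $e^{-4^k\eta^2/8}\le\beta$. In that case, compare the gate with the test that rejects when the fraction of heads exceeds $\frac12+\frac\eta4$. By Hoeffding's inequality, both of its error probabilities are at most $e^{-4^k\eta^2/8}$.

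**The pilot.** By (1), $\|\hat P-P\|<r_k$ with probability at least $1-\varepsilon_k$. On this event any witness is within $2r_k$ of $P$. It therefore lies in $R_i$, and it exists only if $\mu(P)>2r_k$. If $\mu(P)>4r_k$, then $P$ is itself a witness. Hence:

- $w_k:=\sum_{j\ne i}p_{k,j}\le\varepsilon_k$;
- $p_{k,i}\le\varepsilon_k$ if $\mu(P)\le2r_k$;
- $p_{k,i}\ge1-\varepsilon_k$ if $\mu(P)>4r_k$.

Since $2r_k=4r_{k+1}$, either $p_{k,i}\le\varepsilon_k$ or $p_{k+1,i}\ge1-\varepsilon_{k+1}$. In both cases

$$p_{k+1,i}\ge p_{k,i}-\varepsilon_k. \tag{4}$$

**Monotonicity.** By (2), $F_{k,i}=\pi_i+(1-r_k)B_k$, where
$$B_k=d_i+\sigma_k\big(p_{k,i}(1-h_i)-w_kh_i\big).$$
By (3), $\sigma_k\varepsilon_k\le r_k\eta/4$. This is the purpose of the gate: the pilot's mistakes cost only a fraction of $\eta(P)$, however small that is. Using (3), (4) and $d_i\ge\eta$, we get
$$B_k\ge\eta-\sigma_k\varepsilon_k\ge\tfrac78\eta,\qquad B_{k+1}-B_k\ge-\sigma_k\varepsilon_k-\sigma_{k+1}\varepsilon_{k+1}\ge-\tfrac38r_k\eta.$$
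Thus $F_{1,i}\ge F_{0,i}$, and for $k\ge1$,
$$F_{k+1,i}-F_{k,i}=\tfrac12r_kB_k+(1-r_{k+1})(B_{k+1}-B_k)\ge\big(\tfrac7{16}-\tfrac38\big)r_k\eta\ge0.$$
Round $k\ge1$ uses $n_k=b+N_k+b4^k=O(k4^k)$ samples. Given $n$ samples, run the largest round that needs at most $n$. This test is monotone.

**The two bounds.** For $j\ne i$, (2) gives $F_{k,j}\le\max(\pi_j,h_j+\varepsilon_k)\le\pi_j+2\beta\le2\pi_j$. If $\mu(P)>4r_k$, then
$$1-F_{k,i}\le r_k+\varepsilon_k+(1-\sigma_k)\le2r_k+\beta^{-1}e^{-4^k\eta^2/8},$$
and the final bound is trivial for $k=0$. The round used at sample size $n\ge2$ satisfies $4^k\le n<n_{k+1}$. So $4^k\ge n/(C'\log n)$ for a constant $C'$, and the second bound follows. ∎

**Theorem 8.** Let $\Omega$ be finite and suppose that $W^+$ meets every region. The following are equivalent:

1. There is a test that is progressive on $W^+$.
2. There is an advantage on $W^+$.
3. For every strictly positive probability vector $\pi$, there is a test that is progressive on $W^+$ and makes each $(j,i)$-error with probability at most $2\pi_j$ at every sample size.

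*Proof.* Lemma 6 gives $1\Rightarrow2$, Lemma 7 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. ∎

For a causal query, take $\pi=(\alpha/2,\alpha/2,1-\alpha)$. The test then wrongly accepts, or wrongly rejects, with probability at most $\alpha$ each, at every $n$.

For $K=2$, an advantage on $W^\circ$ exists exactly when a separating polynomial $g$ does. In one direction take $g=d_0$. In the other, scale so that $|g|\le1$ and take $d=(g,-g)$ and $\eta=g^2$. For $K=3$, much less is needed.

**Corollary 9.** If $\overline W$ is weakly compact and $\overline{R_0}\cap\overline{R_1}\cap\overline{R_2}=\emptyset$, then there is a progressive ternary test.

*Proof.* Let $a_i(P)=\min(1,\operatorname{dist}(P,R_i))$. By compactness, $\frac13\sum_ja_j\ge3\eta$ on $\overline W$ for a constant $\eta>0$. By the Stone–Weierstrass theorem, there are polynomials $\tilde a_i$ within $\eta$ of $a_i$ on $\overline W$. The polynomials $d_i=\frac13\sum_j\tilde a_j-\tilde a_i$ sum to zero, and $d_i\ge\eta$ on $R_i$. Apply Lemma 7. ∎

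**Remark.** A point where all three regions meet can be a real obstruction. Let $|\Omega|=5$, and take affine coordinates $(s,t,s',t')$ on $\Delta$ centered at the uniform distribution. Let $R_0=\{s,t>0\}$, let $R_1=\{s',t'>0\}\setminus R_0$, and let $R_2$ be the rest. Given an advantage on $W^+$, consider the most dominant monomial occurring in any $d_i$. Its coefficients sum to zero, so it is positive on the orthants of one region and negative on those of another. The nonconstant sign patterns of monomials that are constant on $R_0$ are those of $s,t,st$. For $R_1$ they are those of $s',t',s't'$, and for $R_2$ there are none. So no advantage exists, and by Lemma 6 no test is progressive.

## 5 Combining Binary Tests

### 5.1 Incompleteness of Two-Stage Testing

A two-stage test first tests one region against the other two, and then tests those two against each other. Formally, every ternary test splits in this way. Completeness is the stronger statement that the stages can be chosen to have the desired guarantee as binary tests. Corners rule this out. Throughout Section 5, $\Omega$ is finite.

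**Definition 10 (Corner).** Let $A$ be an affine subspace of the affine hull of $\Delta$. Disjoint sets $R,R'\subseteq W$ *form a corner in* $A$ if there are affine coordinates $(s,t,v)$ on $A$, with $s,t$ scalar, centered at a strictly positive distribution, such that near the origin
$$\{s<0,\ t<0\}\subseteq R^\circ,\qquad\{\max(s,t)>0\}\subseteq R'^{\circ}.$$

**Lemma 11.** Suppose that $R,R'$ form a corner in $A$. Then every polynomial that is nonnegative on $R$ and nonpositive on $R'$ vanishes on $A$. Consequently, if $R$ and $R'$ lie in different hypotheses, no test is unbiased. Moreover, a monotone binary test has the same power on $A\cap\Delta$ for all $n$, and so is not progressive on $W^+$.

*Proof.* The first claim is essentially Theorem 2 of McCormack (2025), and we include the short argument. If $g$ does not vanish on $A$, fix a small $v$ such that $g(\cdot,\cdot,v)\ne0$. Its dominant term is positive on one quadrant and negative on three. But the product of the signs of a single term over the four quadrants is positive.

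For the consequences, apply this to $f_{n,i}-f_{n,j}$ and, for a binary test, to $f_{n+1,i}-f_{n,i}$. A fixed continuous function cannot equal 1 on one side of the corner and 0 on the other. ∎

If two regions form a corner, then each of the twelve two-stage designs of Bhadane et al. (2026) has a stage that cannot be progressive. A progressive ternary test can exist nonetheless, by Corollary 9. On the boundary, the probabilities of both adjacent outcomes must be non-decreasing, and they can grow at the expense of the third. Algorithm 1 deliberately lets the probability of the third outcome decay slowly. Some such slowness is unavoidable, even when the third region is far away.

**Proposition 12.** Let $R_i,R_j$ form a corner, let $l$ be the third outcome, and let $P_t$ be the point with coordinates $(0,t,0)$. If a ternary test is progressive on $W^+$, then for every small $\tau>0$,
$$\limsup_{n\to\infty}\frac1n\log\max_{-\tau\le t\le0}f_{n,l}(P_t)=0.$$

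*Proof.* Otherwise $f_{n,l}(P_t)\le Ce^{-\gamma n}$ on $[-\tau,0]$ for some $C,\gamma>0$. These $P_t$ lie in $\overline{R_i}\cap\overline{R_j}$, so both $f_{n,i}(P_t)$ and $f_{n,j}(P_t)$ are non-decreasing in $n$. Hence
$$0\le f_{n+1,i}(P_t)-f_{n,i}(P_t)\le f_{n,l}(P_t)\le Ce^{-\gamma n}.$$
The increment is a polynomial in $t$ of degree at most $n+1$. By Proposition 4 with $\varrho=e^{\gamma/2}$, the increments are uniformly summable inside a complex ellipse around $[-\tau,0]$. So $\lim_nf_{n,i}(P_t)$ is holomorphic there. It vanishes for small $t>0$, where $P_t\in R_j^\circ$, and therefore also at $t=0$. Monotonicity now gives $f_{n,i}(P_0)=0$ for all $n$. As $P_0$ is strictly positive, the test never outputs $i$, a contradiction. ∎

### 5.2 Completeness of Pairwise Testing

Two-stage testing is also incomplete for unbiasedness. Let $\Omega=\{0,1,2\}$, and let $R_i$ be the distributions whose smallest mode is $i$. Reporting the first observation is an unbiased ternary test. Yet each $R_i$ forms a corner with its complement at the uniform distribution, so no first stage is unbiased.

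The right binary problems are the three pairwise ones. The difficulty is that the three differences $f_{n,i}-f_{n,i+1}$ of a ternary test sum to zero, whereas three separating polynomials need not. In this subsection, indices are taken modulo 3.

**Lemma 13.** Suppose that $W$ is the subset of $\Delta$ on which finitely many given polynomials are nonnegative. If $g_i$ separates $R_i$ from $R_{i+1}$ for $i=0,1,2$, then there is an unbiased ternary test at some sample size.

*Proof.* Put $m=\prod_i(g_i^2+g_{i+1}^2)$, so that $m\ne0$ exactly when at most one $g_i$ vanishes. On $R_i^\circ$ we have $g_i>0>g_{i-1}$, and so $m\ne0$ on $W^\circ$. Any other point of $W$ lies in $\overline{R_i}\cap\overline{R_{i+1}}$ for some $i$. There $g_i=0$ and $g_{i+1}\ge0\ge g_{i-1}$, and both inequalities are strict if $m\ne0$. Thus the system
$$P\in W,\qquad g_1g_2\ge0,\qquad g_2g_0\ge0,\qquad g_0g_1\ge0,\qquad m\ne0$$
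has no solution.

Apply Proposition 3. Multiplying two of the three products $g_ig_j$ gives a square times the third, and multiplying all three gives a square. Collecting terms, we obtain polynomials with

$$t+t_0g_1g_2+t_1g_2g_0+t_2g_0g_1=0, \tag{5}$$

where $t\ge m^{2N}$ and $t_i\ge0$ on $W$. Add $\varepsilon m^{2N}$ to each $t_i$, and subtract $\varepsilon m^{2N}(g_1g_2+g_2g_0+g_0g_1)$ from $t$. This preserves (5). For small $\varepsilon>0$, all four coefficients are now nonnegative on $W$ and positive on $W^\circ$.

Multiply (5) by $t_1g_2+t_2g_1$ and regroup:
$$g_0\,(t_1g_2+t_2g_1)^2+g_1\,(tt_2+t_0t_1g_2^2)+g_2\,(tt_1+t_0t_2g_1^2)=0.$$
The three coefficients are nonnegative on $W$, and those of $g_1$ and $g_2$ are positive on $W^\circ$. Adding the same identity with all indices shifted by one gives
$$s_0g_0+s_1g_1+s_2g_2=0,$$
where every $s_i$ is nonnegative on $W$ and positive on $W^\circ$.

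Set $d_i=(s_ig_i-s_{i-1}g_{i-1})/3$. These polynomials sum to zero, and $d_i-d_{i+1}=s_ig_i$ separates $R_i$ from $R_{i+1}$. For small $\varepsilon'>0$, the test with outcome probabilities $\frac13+\varepsilon'd_i$ is therefore unbiased. ∎

The regrouping of (5) adapts the classical argument that a three-dimensional subform of an isotropic two-fold Pfister form is isotropic (Lam, 2005). The next lemma rests on the standard symmetry argument for selection rules (Eaton, 1967). See also Bousquet et al. (2022).

**Lemma 14.** Given a test that is unbiased at sample size $b$, apply it to $M=\lfloor n/b\rfloor$ disjoint blocks and output the most frequent vote, breaking ties uniformly. This test is monotone, it is unbiased for all $n\ge b$, and its error probability decays exponentially at every point of $W^\circ$.

*Proof.* Fix $P\in R_i$. Let $p$ be the law of one vote, so that $p_i$ is maximal, and let $V$ be the vector of vote counts. We use that

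$$p_i^{a}p_j^{a'}\ge p_i^{a'}p_j^{a}\quad\text{whenever } a\ge a'. \tag{6}$$

For monotonicity, relabel the outcomes by a uniformly random permutation $\varsigma$, and consider the task of guessing $\varsigma(i)$ from the relabeled votes. Pair the permutations that send $i$ to one label with those that send it to another, by transposing the two labels. By (6), a label with more votes has at least as large a posterior probability. So plurality is a Bayes rule. By symmetry, its success probability equals the PCD at $P$. The success probability of a Bayes rule cannot decrease with $M$.

Next, let $V'$ be $V$ with entries $i$ and $j$ exchanged. Then
$$f_{n,i}(P)-f_{n,j}(P)=\sum_{V:\,V_i>V_j}\big(\Pr(V)-\Pr(V')\big)\Pr(\text{output } i\mid V).$$
Every term is nonnegative by (6). If $p_i>p_j$ and $M\ge1$, the term with $V_i=M$ is positive. Finally, Hoeffding's inequality gives $\Pr(V_j\ge V_i)\le e^{-M(p_i-p_j)^2/2}$. ∎

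**Theorem 15.** Let $W=R_0\cup R_1\cup R_2$ be as in Lemma 13. The following are equivalent:

1. Each pair of regions has an unbiased binary test at some sample size.
2. There is an unbiased ternary test at some sample size.
3. There is a progressive ternary test that is unbiased at all large sample sizes and whose error probability decays exponentially at every point of $W^\circ$.

*Proof.* Lemmas 13 and 14 give $1\Rightarrow2\Rightarrow3$. Under 3, the polynomial $f_{n,i}-f_{n,j}$ separates $R_i$ from $R_j$ for large $n$, which gives 1. ∎

**Proposition 16.** There is a partition of a simplex into four regions such that every pair has an unbiased binary test, but no four-outcome test is unbiased at any sample size.

*Proof.* Let $|\Omega|=4$, and take affine coordinates $(y_0,y_1,y_2)$ centered at the uniform distribution. Let $R_i=\{y_i\ge0>y_{i-1}\}$ for $i=0,1,2$. Let $R_*$ be the rest, where the coordinates are all nonnegative or all negative. Then $y_i$ separates $R_i$ from $R_{i+1}$, and $y_iy_{i-1}$ separates $R_*$ from $R_i$.

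For an unbiased test, $G_i=f_{n,i}-f_{n,i+1}$ is positive on $R_i^\circ$ and negative on $R_{i+1}^\circ$. The sign of $y_{i+1}$ is free on the first set, and that of $y_{i+2}$ is free on the second. So the dominant monomial of $G_i$ is even in these two variables and odd in $y_i$. The three dominant monomials are thus distinct, and the most dominant one cannot cancel in $G_0+G_1+G_2$. But this sum is zero. ∎

## 6 Applications to Causal Queries

In this section all variables are finite, and $P(x,y\mid z)$ abbreviates $P(X=x,Y=y\mid Z=z)$.

### 6.1 The Instrumental Variable Inequalities

Let $Z$ be a binary instrument, and let the treatment $X$ and the outcome $Y$ each take at least two values. The query is whether the kernel $P(X,Y\mid\mathrm{do}(Z))$ satisfies the IV inequalities. By Bhadane et al. (2026, Section 6.1), $W=\Delta$, and $R_2$ consists of the distributions with $P(Z=z)=0$ for some $z$. Any other distribution lies in $R_0$ if

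$$\max_x\sum_y\max_zP(x,y\mid z)\le1, \tag{7}$$

and in $R_1$ otherwise.

**Theorem 17.** For the IV inequalities:

1. There is a progressive ternary test whose PCD equals one on $R_2$.
2. There is an unbiased ternary test at some sample size if and only if $Y$ is binary.
3. If $Y$ is not binary, the power of every monotone binary test of $R_0$ against $R_1$ is independent of $n$.

*Proof.* Let $\eta=P(Z=0)P(Z=1)$. It vanishes exactly on $R_2$, which has empty interior. So $d=(\eta,\eta,-2\eta)$ gives an advantage on $W^\circ$, and Lemma 7 provides a progressive test. Now output 2 unless both values of $Z$ occur in the first $\lceil n/2\rceil$ samples, and otherwise run that test on the remaining samples. On $R_2$ the PCD is one. Elsewhere it is a product of two non-decreasing sequences, both of which tend to one on $W^\circ$. This proves 1.

Let $Y$ be binary. Then (7) says that every $u_{xy}=1-P(x,y\mid0)-P(x,1-y\mid1)$ is nonnegative. The numbers $1-u_{xy}$ are nonnegative and sum to 2. So if one $u_{xy}$ is negative, all the others are positive. If $u_{xy}=0$, then mixing with the kernel that has $P(x,y\mid0)=P(x,1-y\mid1)=1$ leads into $R_1$. So all $u_{xy}$ are positive on $R_0^\circ$. Hence the polynomial $\eta\prod_{x,y}(\eta u_{xy})$ separates $R_0$ from $R_1$. Since $\eta$ separates each of these from $R_2$, Lemma 13 applies.

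Now let $Y$ take the values $1,2,3,\dots$, and fix a treatment value $x_0$. Let $A$ be the affine subspace on which $P(Z=0)$ equals any fixed number in $(0,1)$. Consider the following kernel, with the mass in each entry spread evenly over its cells.

| | $X=x_0,\ Y=1$ | $X=x_0,\ Y=2$ | $X=x_0,\ Y\ge3$ | $X\ne x_0$ |
|---|---|---|---|---|
| $Z=0$ | 0.4 | 0.2 | 0.1 | 0.3 |
| $Z=1$ | 0.1 | 0.2 | 0.4 | 0.3 |

Near this kernel, (7) reads $\max(s,t)\le0$, where $s$ and $t$ are the values of
$$P(x_0,1\mid0)+P(x_0,2\mid z)+\sum_{y\ge3}P(x_0,y\mid1)-1$$
for $z=0$ and $z=1$. These are independent affine functions on $A$ that vanish at the kernel. So $R_0,R_1$ form a corner in every such $A$, and Lemma 11 gives the remaining claims. ∎

### 6.2 Comparing an Effect with a Threshold

Let $\theta$ be a real-valued causal parameter, and consider the causal null $\theta\ge c$. Suppose that among the models inducing $P\in W$, the parameter has a minimum $L(P)$ and a maximum $U(P)$. Then
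$$R_0=\{L\ge c\},\qquad R_1=\{U<c\},\qquad R_2=\{L<c\le U\}.$$
The three regions can meet where $L=U=c$, so Corollary 9 does not suffice.

**Theorem 18.** Suppose that $L=\max_j\ell_j$ and $U=\min_ku_k$ for finitely many rational functions whose denominators do not vanish on $W$. Then for every $c$ there is an advantage on $S=W^\circ\setminus\{L=U=c\}$. Hence there is a ternary test that is progressive on $S$ and has the guarantees of Lemma 7. The set $S$ contains every $P\in W$ with $c\notin\{L(P),U(P)\}$.

By duality, this covers every bounded linear program with a fixed objective and constraint matrix whose right-hand side consists of observed conditional probabilities. Examples are the programs of Balke and Pearl (1997) and Sachs et al. (2023).

*Proof.* The last claim holds because $L$ and $U$ are continuous on $W$.

Subtract $c$ from every $\ell_j$ and $u_k$. Then multiply all of them by the product of the squared denominators and by a small positive constant. This leaves the regions unchanged. We may thus assume that $c=0$ and that the $\ell_j,u_k$ are polynomials with $-1\le\ell_j\le u_k\le1$ on $W$.

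Let $M$ be the number of pairs $(j,k)$, and choose an integer $N$ with $3^{N-1/2}\ge2M$. Define the polynomials
$$q_{jk}=\ell_j^2-\ell_ju_k+u_k^2,\qquad \rho=\prod_{j,k}q_{jk}^N,\qquad g=\sum_{j,k}(\ell_j+u_k)\prod_{(j',k')\ne(j,k)}q_{j'k'}^N.$$
We have $q_{jk}\ge0$, with equality only if $\ell_j=u_k=0$. So on $W$, $\rho$ vanishes exactly where $L=U=0$, and there $g=0$ too.

We claim that $g\ge\rho/2$ on $R_0$. We may assume that $\rho>0$. Then $0\le L\le U$, $U>0$, and
$$g/\rho=\sum_{j,k}(\ell_j+u_k)\,q_{jk}^{-N}.$$
A pair that attains $L$ and $U$ has $\ell_j+u_k\ge U$ and $q_{jk}=U^2-L(U-L)\le U^2$. It contributes at least $U^{1-2N}$.

A pair with a negative contribution has $\ell_j<-u_k\le-U$. So $q_{jk}\ge3U^2$ and $|\ell_j+u_k|\le q_{jk}^{1/2}$, and it contributes at least $-3^{1/2-N}U^{1-2N}$.

By the choice of $N$, we get $g/\rho\ge\frac12U^{1-2N}\ge\frac12$, as claimed.

Replacing $(\ell,u)$ by $(-u,-\ell)$ preserves $\rho$ and changes the sign of $g$. So $g\le-\rho/2$ on $R_1$. Therefore
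$$d=\big(g-\rho/4,\ -g-\rho/4,\ \rho/2\big),\qquad \eta=\rho/4$$
is an advantage on $S$. ∎

We return to the treatment efficacy comparison of the introduction.

**Corollary 19.** Let $X$ and $Y$ be binary, let $\theta=P(Y=1\mid\mathrm{do}(X=1))$, and let $0<c<1$.

1. Without an instrument, there is a progressive ternary test that is unbiased at every sample size.
2. In the IV model with a binary instrument and $0<P(Z=1)<1$, there is a progressive ternary test but no unbiased one. Every monotone binary test of one region against the other two has power independent of $n$. This includes the usual test of the causal null, which is $R_0\cup R_2$ against $R_1$.

*Proof.* For 1, the sharp bounds are $L=P(X=1,Y=1)$ and $U=1-P(X=1,Y=0)$ (Manski, 1990). Choose affine $d_i$ that sum to zero and satisfy $d_0-d_2=L-c$ and $d_2-d_1=U-c$. Neither difference vanishes on $W^\circ$. The test with outcome probabilities $\frac13+\varepsilon d_i$ is therefore unbiased, and it uses one sample. Apply Lemma 14.

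For 2, the sharp bounds of Balke and Pearl (1997) are $U=G_1$ and $L=1-G_0$, where
$$G_y=\min_{z}\min\big\{P(1,y\mid z)+P(X=0\mid z),\ \ P(1,y\mid0)+P(1,y\mid1)+P(0,0\mid z)+P(0,1\mid1-z)\big\}.$$
The compatible kernels are those satisfying (7) (Bonet, 2001). Since $L$ is convex in the kernel and takes values below $c$, no point with $L=c$ lies in $W^\circ$. So Theorem 18 gives a progressive test.

Now fix $P(Z)$, and take $P(x,y\mid z)=p(x,y)$ for a strictly positive $p$. Here (7) is strict, and the second expression in $G_y$ exceeds the first by $p(1,y)$. So all nearby distributions lie in $W$, and near this point
$$L=\max_zP(1,1\mid z),\qquad U=1-\max_zP(1,0\mid z).$$
If $p(1,1)=c$, then $U>c$ and $R_2,R_0$ form a corner, with $s,t$ the two values of $P(1,1\mid z)-c$. If $p(1,0)=1-c$, then $L<c$ and $R_2,R_1$ form a corner, with $s,t$ the two values of $P(1,0\mid z)-(1-c)$. Every split of one region against the other two puts one of these pairs on opposite sides. As $P(Z)$ was arbitrary, Lemma 11 gives the remaining claims. ∎

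## 7 Discussion

The outcome "unidentifiable" was introduced so that the result of a test has a direct causal reading. Our results show that it also changes which finite-sample guarantees are attainable. In two standard IV problems, any binary test that ever gains from additional data must sometimes lose from it, while a ternary test need never lose. For unbiasedness, binary tests do determine what is possible, provided that all three pairs are compared.

These are existence results. The tests are randomized, the constants in Lemma 7 can be very large for the advantage of Theorem 18, and Lemma 13 gives no practical bound on the sample size. We leave open a) whether the logarithmic factor in Lemma 7 can be removed, and b) whether Lemma 6 and Theorem 15 extend to infinite sample spaces.
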